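# Constancy of quasi-concave depth functions on compact Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth function on the unit sphere whose central regions are convex is known to be constant on an open hemisphere. We extend this theorem, with sharp constants, to all compact connected Riemannian manifolds without boundary. A depth with geodesically convex central regions attains its minimum throughout an open ball whose radius is the convexity radius. Its set of minimizers has at least half the volume of the round sphere of the same dimension and injectivity radius. If the manifold is homogeneous, that set fills at least half of the manifold, and exactly one half is possible only when a round sphere or a circle is a Riemannian factor. No continuity or invariance of the depth is assumed.

**Keywords** Angular depth · Geodesic convexity · Homogeneous space · Injectivity radius · Statistical depth

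**Mathematics Subject Classification** 62H11 · 62R30 · 53C20 · 53C30

## 1 Introduction: convex depth regions on compact sample spaces

Directions, axes, tuples of angles, rotations and planar shapes are observations that live on compact manifolds. A depth function orders the points of such a space by their centrality with respect to a distribution (Zuo and Serfling 2000; Dai and Lopez-Pintado 2023). Its values can then serve as features for classification (Li et al. 2012). One frequently asks that the depth be quasi-concave, meaning that its upper level sets are convex.

On the sphere this requirement is costly. Liu and Singh (1992, Proposition 4.6) noticed that the angular halfspace depth is constant on a hemisphere, and Nagy and Laketa (2025) refined the description of that set. Nagy et al. (2023, Theorem 3) identified convexity as the cause: *every* quasi-concave angular depth is constant on an open hemisphere. They also showed that the constant is the minimum of the depth, provided that the depth is minimal at the antipodes of its medians. We call their result the hemisphere theorem.

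Recent work obtains convex depth regions in Euclidean, hyperbolic and spherical spaces, and on other manifolds for suitably localized distributions (Louvet and Paindaveine 2026). It also covers Hadamard manifolds (Jiang et al. 2026). In geometry, it is classical that convex functions on a compact manifold are constant (Bishop and O'Neill 1969), but quasi-concave functions need not be. Connell et al. (2026, Sect. 2.2) describe how convex subsets of compact rank one symmetric spaces meet totally geodesic two-spheres. We are not aware of a counterpart of the hemisphere theorem for general compact manifolds, or for general compact homogeneous spaces.

We prove two such counterparts. Let $Z$ be the set of minimizers of a quasi-concave depth on a compact connected $n$-manifold $M$ without boundary. First, $Z$ contains an open ball whose radius is the convexity radius, and

$$\operatorname{vol}(Z)\ \ge\ \tfrac12\operatorname{vol}(\mathbb S^n)\,\bigl(\operatorname{inj}(M)/\pi\bigr)^n .$$

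Second, if $M$ is homogeneous, then

$$\operatorname{vol}(Z)\ \ge\ \tfrac12\operatorname{vol}(M).$$

We determine all cases of equality in both bounds. The spherical argument rests on the fact that a proper convex set lies in a hemisphere, and most manifolds have no substitute for hemispheres. Our first bound comes instead from an extension of the inequality of Berger and Kazdan (1980) to geodesics longer than the injectivity radius. The second comes from a structure theorem for convex sets and a topological argument.

Section 2 states and discusses the results, Sect. 3 draws a consequence for classification, and Sect. 4 concludes. Geometric tools are collected in Appendix A, and the theorems are proved in Appendix B.

### 1.1 Notations

Throughout, $M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $n\ge1$. It has distance $d$, open balls $B(p,r)$, volume $\operatorname{vol}$ and injectivity radius $\iota$. We write $\sigma_n$ for the volume of the unit sphere $\mathbb S^n$, and $\mathcal P(M)$ for the Borel probability measures on $M$.

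A geodesic segment is *short* if its length is less than $\iota$. It is then the only minimizing geodesic between its endpoints, and depends smoothly on them.

Let $\kappa(p)$ be the largest $r\le\iota/2$ such that $d(p,\cdot)^2$ has a positive definite Hessian on $B(p,r)$. The number $\kappa=\inf_p\kappa(p)>0$ is the convexity radius of $M$; see Dibble (2017). On $\mathbb S^n$ we have $\iota=\pi$ and $\kappa=\pi/2$.

## 2 The plateau of a quasi-concave depth function

### 2.1 Convex central regions

A depth is a bounded map $D\colon M\times\mathcal P(M)\to[0,\infty)$. Its central regions are $D_\alpha(P)=\{x: D(x;P)\ge\alpha\}$.

We use a weak notion of convexity. A set $C\subseteq M$ is *convex* if, whenever two of its points are joined by exactly one minimizing geodesic, that geodesic lies in $C$. This covers sets that contain all minimizing geodesics between their points, and sets that contain at least one for each pair. On the sphere it is exactly the spherical convexity used by Nagy et al. (2023). Their quasi-concavity condition therefore extends as follows.

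- **(Q)** *Quasi-concavity:* $D_\alpha(P)$ is convex for all $\alpha\ge0$ and $P\in\mathcal P(M)$.

This is our only assumption on $D$. We study the *plateau*

$$Z(P)=\Bigl\{x\in M: D(x;P)=\inf_{y\in M}D(y;P)\Bigr\}.$$

Under (Q) the plateau is Lebesgue measurable, by Lemma 1 in Appendix A.

### 2.2 General compact manifolds

Our first result is proved in Appendix B.1.

**Theorem 1** *Let $D$ satisfy (Q), and let $P\in\mathcal P(M)$.*

*(a) The plateau $Z(P)$ contains an open ball of radius $\kappa$.*

*(b) We have*
$$\operatorname{vol}(Z(P))\ge\frac{\sigma_n}{2}\Bigl(\frac{\iota}{\pi}\Bigr)^n.\tag{1}$$
*Equality holds if and only if $Z(P)$ agrees, up to a null set, with a ball $B(p,\iota/2)$ that is isometric to an open hemisphere of the round sphere of radius $\iota/\pi$.*

For $M=\mathbb S^n$, part (a) gives both assertions of the hemisphere theorem, without the condition at the antipodes of the medians.

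Inequality (1) is related to the bound $\operatorname{vol}(M)\ge\sigma_n(\iota/\pi)^n$ of Berger (1980). Croke (1984) proved an averaged version of that bound for balls, and Li (2026) recently proved the sharp bound for each ball of radius at most $\iota/2$. Applied to the ball in part (a), Li's theorem gives (1) with $2\kappa$ in place of $\iota$. That is weaker, since $\kappa/\iota$ can be arbitrarily small (Dibble 2017). By Li (2026, Theorem C), the hemisphere in our equality case forces $M$ itself to be a round sphere. None of our proofs uses that preprint.

Without further assumptions, the plateau need not occupy a fixed fraction of $M$.

**Example 1** Let $n\ge2$. Replace a small ball of a given manifold by a cylinder of radius $\varepsilon$ and length $\pi\varepsilon$, closed at the far end by a cap. Choose the smooth metric so that the capped cylinder has volume $O(\varepsilon^n)$, while the closed remainder $C$ has volume bounded away from zero.

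A geodesic that leaves $C$ and returns must traverse the cylinder twice, so the excursion has length at least $2\pi\varepsilon$. Its endpoints are at distance at most $\pi\varepsilon$, so it is not minimizing. Thus $C$ is convex. Its indicator function satisfies (Q), and the relative volume of the plateau tends to zero with $\varepsilon$.

### 2.3 Homogeneous manifolds

The manifold $M$ is *homogeneous* if its isometries act transitively. The identity component $G$ of the isometry group is then a compact Lie group that also acts transitively. Spheres, flat tori, projective spaces, compact connected Lie groups and all other compact connected coset spaces with invariant metrics are of this type.

In this setting, convex sets can have non-trivial topology only because of a local product structure. The following description is proved in Appendix B.2.

**Theorem 2** *Let $M$ be homogeneous, and let $U\ne M$ be a non-empty open convex set. There are a compact manifold $M'$ of positive dimension, on which $G$ acts transitively by isometries, and a $G$-equivariant Riemannian submersion $\Pi\colon M\to M'$ such that:*

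*(a) the fibres of $\Pi$ are connected, and their tangent spaces form a parallel distribution;*

*(b) $U=\Pi^{-1}(V)$ for an open convex set $V\subset M'$;*

*(c) for every $g\in G$, the set $V\cap gV$ is empty or contractible.*

In particular, $U$ is contractible if the universal cover of $M$ is not a Riemannian product. Theorem 2 lets us move $U$ off itself by an isometry, which takes over the role of the antipodal map. The outcome is our second extension of the hemisphere theorem, proved in Appendix B.3.

**Theorem 3** *Let $M$ be homogeneous, let $D$ satisfy (Q), and let $P\in\mathcal P(M)$. There is $g\in G$ such that $Z(P)\cup gZ(P)$ covers $M$ up to a null set. Consequently,*
$$\operatorname{vol}(Z(P))\ge\tfrac12\operatorname{vol}(M).\tag{2}$$
*Equality holds if and only if $M$ is a Riemannian product $S\times N$ and $Z(P)$ agrees, up to a null set, with $S_-\times N$. Here $S$ is a round sphere of some radius and of dimension at least one, $S_-$ is a hemisphere of $S$, and $N$ may be a point.*

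The bounds are attained by a simple depth.

**Example 2** On $\mathbb S^k\times N$ put $D((x,y);P)=\max\{0,\langle x,\mathsf E X\rangle\}$, where $(X,Y)\sim P$. For $\alpha>0$, a non-empty central region is the product of $N$ with a cap smaller than a hemisphere. Hence (Q) holds. If $\mathsf EX\neq0$, the plateau is the product of a closed hemisphere with $N$, which gives equality in (2). When $N$ is a point, this also shows that both parts of Theorem 1 are sharp.

## 3 Supervised classification using quasi-concave depths

A DD-classifier for two distributions $P_1,P_2$ assigns to $x$ a label that depends only on $(D(x;P_1),D(x;P_2))$. It is therefore constant on $Z(P_1)\cap Z(P_2)$. Nagy et al. (2023, Sect. 4.4) observed the resulting loss of accuracy on real data.

On a sphere the two plateaus can be opposite hemispheres, and then their overlap is negligible. On a homogeneous space without a spherical factor, an overlap cannot be avoided. The proof is in Appendix B.4.

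**Corollary 4** *Suppose that $M$ is homogeneous and is not a product $S\times N$ as in Theorem 3. There is $\beta>1/2$, depending only on $M$, such that $\operatorname{vol}(Z(P))\ge\beta\operatorname{vol}(M)$ for every depth satisfying (Q) and every $P$. Every two-class DD-classifier based on such a depth is constant on the set $Z(P_1)\cap Z(P_2)$, whose volume is at least $(2\beta-1)\operatorname{vol}(M)$.*

With the standard metrics, this applies to axes in $\mathbb{RP}^m$ and planar shapes in $\mathbb{CP}^m$ for $m\ge2$, and to rotations in $SO(3)$. It holds for empirical distributions of any sample size.

## 4 Final remarks

The constancy found by Nagy et al. (2023) occurs on every compact manifold considered here. Among the homogeneous ones, spheres and products with a spherical factor are the most favorable cases. A depth meant to separate points throughout such a space must give up the convexity of some of its central regions.

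Our bounds concern volume. The plateau may carry little probability when $P$ is concentrated. The constant $\beta$ is obtained by compactness and is not explicit. We also leave open whether $\kappa$ can be replaced by $\iota/2$ in Theorem 1(a).

## Appendix A: Convex sets and Jacobians along geodesics

### A.1 Basic properties of convex sets

Intersections and increasing unions of convex sets are convex. By continuity, the closure of a convex set contains every short geodesic between its points. The first lemma adapts arguments of Cheeger and Gromoll (1972, Sect. 1) to our definition.

**Lemma 1** *Let $C$ be convex, with interior $U$.*

*(a) A minimizing geodesic between $y\in\overline C$ and $x\in U$ lies in $U$, except possibly for $y$. In particular, $U$ is convex and connected.*

*(b) The set $\overline C\setminus U$ is null, and the interior of $\overline C$ is $U$.*

*Proof.* (a) Let $\Omega\subset TM$ be the open set of vectors whose geodesics minimize beyond time one. The map that sends $w\in\Omega\cap T_yM$ to $(y,\exp_y w)$ is a diffeomorphism of $\Omega$ onto an open subset of $M\times M$. Write $(y,z)\mapsto\log_y z$ for its inverse.

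Let $\gamma\colon[0,1]\to M$ be minimizing from $y$ to $x$, and let $0<t<1$. Choose $s\in(t,1)$ with $\gamma(s)\in U$. For $(y',z)$ near $(y,\gamma(t))$, the vector $w=(s/t)\log_{y'}z$ lies in $\Omega$, and $\exp_{y'}w\in U$. Taking $y'\in C$, we see that every $z$ near $\gamma(t)$ lies on the unique minimizing geodesic between two points of $C$. Hence $\gamma(t)\in U$.

(b) Suppose that $U=\emptyset\ne C$. Take a non-empty embedded submanifold $N\subseteq C$ of the largest possible dimension $k<n$, and a point $x\in N$. Suppose that some $y\in C$ outside the cut locus of $x$ has $\log_xy\notin T_xN$. The map $(x',t)\mapsto\exp_y(t\log_yx')$, for $x'\in N$ near $x$, has rank $k+1$ at $(x,1)$. It therefore has rank $k+1$ at some $(x,t)$ with $0<t<1$. Near that point its values lie in $C$, contrary to the choice of $k$.

Thus $C$ lies in the union of the cut locus of $x$ and $\exp_x\{w\in T_xN:|w|\le\operatorname{diam}M\}$. This is a compact null set, and both claims follow.

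Now let $U\ne\emptyset$ and fix $x\in U$. By (a), $\overline C=\overline U$, and each minimizing geodesic from $x$ contains at most one point of $\overline C\setminus U$. Integration in polar coordinates shows that this set is null. If $p$ is interior to $\overline C$, take a short geodesic from a nearby point of $U$ to $p$, and prolong it slightly within $\overline C$. Then (a) gives $p\in U$. ∎

The next proof uses a farthest point, as Connell et al. (2026, Lemma 2.5) do on $\mathbb S^2$.

**Lemma 2** *Let $C\neq M$ be non-empty and convex, and let $p$ have the largest distance $R$ from $\overline C$. Then $R\ge\kappa(p)$.*

*Proof.* Lemma 1(b) gives $R>0$. Suppose that $R<\kappa(p)$.

Assume first that there are two distinct nearest points $\exp_pv_1$ and $\exp_pv_2$ in $\overline C$, with $|v_i|=R$. For $s\in[0,1]$, let $\gamma_s$ be the short geodesic joining $\exp_p(sv_1)$ and $\exp_p(sv_2)$. Let $\psi(s)$ be the maximum of $d(p,\cdot)$ on $\gamma_s$. The function $\psi$ is continuous and $\psi(0)=0$. Whenever $\psi(s)<\kappa(p)$, convexity of $d(p,\cdot)^2$ gives $\psi(s)\le R$. Hence $\psi(1)\le R$. By strict convexity, the midpoint of $\gamma_1$ is a point of $\overline C$ at distance less than $R$ from $p$, which is impossible.

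So the nearest point $q$ is unique. Prolong the geodesic from $q$ through $p$ by a length $t$ to a point $p_t$, and let $q_t\in\overline C$ be nearest to $p_t$. Then $q_t\to q$ as $t\downarrow0$. The derivative $\partial_s d(p_s,q')$ is continuous near $(s,q')=(0,q)$, and equals one at that point. Thus $d(p_t,q_t)\ge d(p,q_t)+t/2>R$ for small $t>0$, a contradiction. ∎

The following is the argument of Lyusternik and Fet (1951), based on Birkhoff's curve shortening. Homogeneity keeps the curves away from the boundary.

**Lemma 3** *In a compact homogeneous manifold, a non-empty open convex set $W$ that contains no non-constant closed geodesic is contractible.*

*Proof.* Since $W$ is a connected manifold, it suffices to contract each continuous map $f\colon\mathbb S^j\to W$ with $j\ge1$. Choose a compact neighborhood $E$ of the identity in $G$ with $Ef(\mathbb S^j)\subset W$. The set $W'=\bigcap_{g\in E}g^{-1}W$ is convex and contains the image of $f$. Its closure $A$ satisfies $A\subseteq EW'\subseteq W$.

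View $f$ as a family of loops in $A$, indexed by a $(j-1)$-disc, with constant loops over the boundary of the disc. For large $k$, deform these loops along short geodesics into geodesic $k$-gons with sides at most $\iota/4$. The $k$-gons in $A$ with this bound form a compact space.

Slide every vertex to the midpoint of the following side. This deformation stays within that space. It strictly decreases the sum of the squared side lengths, unless the polygon is a closed geodesic, and hence constant. By compactness, iteration makes all the polygons uniformly small. We then contract each of them to its first vertex along short geodesics.

All these deformations fix constant loops. Thus $f$ is homotopic in $A$ to a map that factors through the disc. ∎

### A.2 An integral inequality for long geodesics

In this subsection $n\ge2$ and $\iota=\pi$. Let $\varphi_s$ be the geodesic flow on the unit tangent bundle $SM$, and let $\gamma_v$ be the geodesic with initial vector $v$. Write the volume element in polar coordinates as $F(v,r)\,dr\,dv$. The function $F$ is continuous on $SM\times[0,\pi]$ and positive for $0<r<\pi$. Put

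$$c=\int_0^\pi\sin^{n-1}r\,dr=\frac{\sigma_n}{\sigma_{n-1}},\qquad 
\Delta(v,\ell)=\iint_{\substack{0<s<t<\ell\\ t-s<\pi}}F(\varphi_sv,t-s)\,ds\,dt-\frac{c\,\ell}{2}.$$

**Lemma 4** *For $v\in SM$ and $\pi\le\ell\le2\pi$ we have $\Delta(v,\ell)\ge0$. If equality holds, then $\ell=\pi$ and every plane containing $\gamma_v'(t)$, for $0\le t\le\pi$, has sectional curvature one.*

The case $\ell=\pi$ is due to Berger and Kazdan (1980), and Step 1 is their argument in logarithmic form. For $\ell>\pi$ the segment may contain conjugate points. Step 2 handles this by combining two overlapping segments of length $\pi$.

*Proof.* For $0<t-s<\pi$ define

$$h(s,t)=\log\frac{F(\varphi_sv,t-s)}{\sin^{n-1}(t-s)},\qquad d\mu=\sin^{n-1}(t-s)\,ds\,dt .$$

Each triangle $T_a=\{a<s<t<a+\pi\}$ has $\mu(T_a)=\pi c/2$.

*Step 1: we show that $\int_{T_a}h\,d\mu\ge0$.* We may take $a=0$. In a parallel orthonormal frame of the normal bundle of $\gamma_v$, let $A$ solve the matrix Jacobi equation with $A(0)=0$ and $A'(0)=I$. Then $A$ is invertible on $(0,\pi)$, and $A^\top A'$ is symmetric. The solution that vanishes at $s$ and has derivative $I$ there is

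$$t\mapsto A(t)\Bigl(\int_s^t(A^\top A)^{-1}d\tau\Bigr)A(s)^\top .$$

Its determinant is $F(\varphi_sv,t-s)$.

Put $w(\tau)=\log(\det A(\tau)/\sin^{n-1}\tau)$. This function is integrable on $(0,\pi)$, because the zeros of $\det A$ have finite order. Put $X(\tau)=\sin^2\tau\,(A^\top A)^{-1}(\tau)$, so that $\log\det X=-2w$. For $0<s<t<\pi$, consider the probability measure

$$d\nu_{s,t}(\tau)=\frac{\sin s\,\sin t}{\sin(t-s)}\,\frac{d\tau}{\sin^2\tau}\quad\text{on }[s,t].$$

Concavity of $\log\det$ gives

$$h(s,t)=w(s)+w(t)+\log\det\int X\,d\nu_{s,t}\ \ge\ w(s)+w(t)-2\int w\,d\nu_{s,t}.\tag{3}$$

For $0<r<\pi$, let $\mu_r$ be the sum of the measures $ds$ on the two segments $\{t-s=r\}$ and $\{t-s=\pi-r\}$ of $T_0$. On $T_0$ we have $\mu=\frac12\int_0^\pi\mu_r\sin^{n-1}r\,dr$. We claim that, as measures on $(0,\pi)$,

$$\int(\delta_s+\delta_t)\,d\mu_r=2\,d\tau,\qquad\int\nu_{s,t}\,d\mu_r=d\tau.\tag{4}$$

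The first measure has density $1_{\tau<\pi-r}+1_{\tau>r}+1_{\tau<r}+1_{\tau>\pi-r}=2$ almost everywhere. The second has density $k(\tau)/(\sin r\sin^2\tau)$, where

$$k(\tau)=\int1_{s<\tau<t}\,\sin s\sin t\,d\mu_r .$$

Here $k(0)=0$. Differentiating the limits of integration gives, almost everywhere,

$$k'(\tau)=\sin\tau\,\bigl(\sin(\tau+r)-\sin(\tau-r)\bigr)=2\sin r\sin\tau\cos\tau .$$

So $k(\tau)=\sin r\sin^2\tau$, which proves (4).

By (4), the right side of (3) is $\mu$-integrable on $T_0$, with integral zero. Since $F$ is bounded, $h$ is $\mu$-integrable too, and Step 1 follows.

*Step 2: the inequality.* Write $\ell=\pi(1+x)$ with $0\le x\le1$. Put $W=1_{T_0}+1_{T_{\pi x}}$, and let $Q$ be the probability measure $W\mu/(\pi c)$. By Step 1, $\int h\,dQ\ge0$. Jensen's inequality yields

$$\Delta(v,\ell)+\frac{c\ell}2\ \ge\ \int_{\{W>0\}}e^h\,d\mu=\pi c\int e^{h-\log W}dQ\ \ge\ \pi c\;2^{-Q(W=2)}.\tag{5}$$

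Moreover,

$$Q(W=2)=\frac{2}{\pi c}\int_0^\pi(\pi-\pi x-r)_+\sin^{n-1}r\,dr\le(1-x)^2 .$$

To see the last bound, symmetrize the first factor of the integrand about $\pi/2$. The result is convex and symmetric, hence non-increasing on $[0,\pi/2]$, where the sine increases. Chebyshev's integral inequality then bounds the integral by $(c/\pi)(\pi-\pi x)^2/2$.

The right side of (5) is thus at least $(\pi c/2)\,2^{2x-x^2}$. The function $2x-x^2-\log_2(1+x)$ vanishes at $0$ and $1$. It is concave on $[0,1]$, since $1/\log 2<2$. Hence $2^{2x-x^2}\ge1+x$, and $\Delta(v,\ell)\ge0$.

*Step 3: equality.* If $x>0$, the two triangles omit a part of positive area of the domain in the definition of $\Delta$. The first inequality in (5) is then strict.

If $x=0$ and $\Delta=0$, then $\int_{T_0}h\,d\mu=0$, so (3) is an equality almost everywhere. Strict concavity of $\log\det$ makes $X$ constant, and its limit at zero is $I$. Thus $A^\top A=\sin^2\tau\,I$. Symmetry of $A^\top A'$ gives $A'=\cot\tau\,A$, whence $A=\sin\tau\,I$. The Jacobi equation now gives the claim about curvature. ∎

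## Appendix B: Proofs of theoretical results

Put $f=D(\cdot;P)$ and $m=\inf f$. The set $C=\{f>m\}$ is an increasing union of central regions, so it is convex. Let $U$ be its interior. By Lemma 1(b), $Z(P)=M\setminus C$ differs from $K=M\setminus U$ by a null set.

### B.1 Proof of Theorem 1

**Part (a).** The sets $\{f\ge m+1/j\}$ are convex and different from $M$. By Lemma 2, each misses a ball $B(p_j,\kappa)$. Let $p$ be a limit point of $(p_j)$. Any $z\in B(p,\kappa)$ belongs to infinitely many of these balls, so $f(z)=m$.

**The inequality in part (b).** Rescale so that $\iota=\pi$. If $n=1$, then $M$ is the unit circle and all of (b) follows from (a). Let $n\ge2$.

Let $\lambda$ be the Liouville measure on $SM$. It is invariant under $\varphi_s$, and gives mass $\sigma_{n-1}\operatorname{vol}(K)$ to the vectors based in $K$. Define

$$\Phi(v)=\int_0^\pi F(v,r)\,1\{\gamma_v([0,r])\subseteq K\}\,dr .$$

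Polar coordinates at $x$ show that $\int_{S_xM}\Phi\,dv\le\operatorname{vol}(K)1_K(x)$. Therefore

$$\int\Phi\,d\lambda\le\operatorname{vol}(K)^2.\tag{6}$$

Fix $v\in SM$. Every component of the closed set $\{t:\gamma_v(t)\in K\}$ has length at least $\pi$. Otherwise a short geodesic with both endpoints in $U$ would meet $K$, contrary to Lemma 1(a). We can therefore cut all the components, bounded or not, into non-overlapping intervals $I=[a,a+\ell]$ with $\pi\le\ell\le2\pi$. Each of them satisfies

$$\int_I\Phi(\varphi_sv)\,ds\ge\frac{c\ell}{2}+\Delta(\varphi_av,\ell).$$

To treat equality at the same time, let $E\subset SM$ be any compact set of vectors based in $K$, each lying in some plane of sectional curvature different from one. The set $E$ may be empty. The pairs $(u,\ell)\in SM\times[\pi,2\pi]$ with $\varphi_su\in E$ for some $s\in[0,\ell]$ form a compact set. By Lemma 4 and continuity, $\Delta\ge2\pi\eta$ on this set for some $\eta>0$. Elsewhere $\Delta\ge0$. Hence

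$$\int_I\Phi(\varphi_sv)\,ds\ge\int_I\Bigl(\frac c2+\eta1_E(\varphi_sv)\Bigr)ds .$$

The intervals $I$ contained in $[0,T]$ cover $\{t\in[0,T]:\gamma_v(t)\in K\}$ up to a set of length at most $4\pi$. Summing over them gives

$$\int_0^T\Phi(\varphi_sv)\,ds\ge\int_0^T\Bigl(\frac c2\,1_K(\gamma_v(s))+\eta1_E(\varphi_sv)\Bigr)ds-4\pi\Bigl(\frac c2+\eta\Bigr).$$

Integrate with respect to $\lambda$, divide by $T$, and let $T\to\infty$. Together with (6), this yields

$$\operatorname{vol}(K)^2\ge\frac{\sigma_n}{2}\operatorname{vol}(K)+\eta\lambda(E).\tag{7}$$

Since $\operatorname{vol}(K)>0$ by (a), inequality (1) follows.

**Equality.** Suppose that $\operatorname{vol}(K)=\sigma_n/2$. By (7), every admissible $E$ is null. So the sectional curvature equals one throughout the interior of $K$.

Take $p$ and $R$ as in Lemma 2. If $C$ is empty, take any $p$ and $R=\infty$. On $B(p,\min\{R,\pi/2\})$, the metric in normal coordinates is that of the unit sphere. If $R<\pi/2$, the Hessian of $d(p,\cdot)^2$ is positive definite on the closed ball of radius $R$, and so on a slightly larger ball. Then $\kappa(p)>R$, contrary to Lemma 2.

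Thus $B(p,\pi/2)\subseteq Z(P)$ is a round hemisphere, and it accounts for the whole volume of $Z(P)$. The converse is immediate. ∎

### B.2 Proof of Theorem 2

In this subsection, $U$ is the set in the statement of Theorem 2. Fix $o\in U$. Let $H$ be its stabilizer in $G$, and let $H_0$ be the identity component of $H$.

Let $O$ be the component of $\{g\in G:go\in U\}$ that contains the identity $e$. Then $O\neq G$, and lifting paths shows that $Oo=U$. The set

$$L_1=\{l\in G:Ol\subseteq O\}$$

is a closed subsemigroup of a compact group, hence a closed subgroup. It satisfies $H_0\subseteq L_1\subseteq O$. Let $L$ be its identity component. Its Lie algebra $\mathfrak l$ is a proper subalgebra of the Lie algebra $\mathfrak g$ of $G$.

We first work on the finite Riemannian cover $\widehat M=G/H_0$, with base point $\hat o$ and projection $\widehat\Pi\colon\widehat M\to G/L$. In $\widehat M$, short still means of length less than $\iota$.

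*Step 1: the fibres of $\widehat\Pi$ are totally geodesic.* The set $\widehat U=O\hat o$ is a component of the preimage of $U$. Thus $\widehat U$ and its translates contain all short geodesics between their points. The same is then true of the closed submanifold

$$L_1\hat o=\bigcap_{g\in O}g^{-1}\widehat U .$$

Hence its component $\widehat N=L\hat o$ is totally geodesic. The other fibres are translates of $\widehat N$.

*Step 2: normals to the boundary.* Give $G$ a bi-invariant metric. Let $\Xi$ be the set of unit vectors $\xi\in\mathfrak g$ with the following property: for some $a\in\partial O$ and $r>0$, the open ball with centre $a\exp(r\xi)$ and radius $r$ lies in $O$. We may take $r$ small. Every smooth curve $g(\varepsilon)$ with $g(0)=e$ and $\langle g'(0),\xi\rangle>0$ then satisfies

$$a\,g(\varepsilon)\in O\quad\text{for all small }\varepsilon>0.\tag{8}$$

Since $aL$ misses $O$, it follows that $\xi\perp\mathfrak l$. Right translations by $L$ preserve $O$, so $\Xi$ is invariant under $\operatorname{Ad}(L)$.

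We claim that $\Xi$ spans $\mathfrak l^\perp$. Let $Y\perp\Xi$, and let $\rho$ be the distance from $G\setminus O$. Wherever the Lipschitz function $\rho$ is differentiable, its gradient is zero or a left translate of an element of $\Xi$. So its derivative along the left-invariant field $Y$ vanishes almost everywhere. Hence $\rho(g\exp(tY))=\rho(g)$ for all $g$ and $t$. This means that $Y\in\mathfrak l$, and proves the claim.

Each $\xi\in\mathfrak l^\perp$ defines a covector on $T_{eL}(G/L)=\mathfrak g/\mathfrak l$. Let $\omega_\xi$ be its pullback by $\widehat\Pi$, a field of covectors along $\widehat N$. At each point of $\widehat N$, the map $\xi\mapsto\omega_\xi$ is an isomorphism onto the conormal space. For $l\in L$ we have $l_*\omega_\xi=\omega_{\operatorname{Ad}(l)\xi}$.

*Step 3: for $\xi\in\Xi$, the line spanned by $\omega=\omega_\xi$ is parallel along $\widehat N$.* Take $a$ as in (8) and put $U'=a^{-1}\widehat U$. This set is disjoint from $\widehat N$. For a smooth curve $z$ with $z(0)\in\widehat N$, we claim that for all small $\varepsilon>0$,

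$$\omega(z'(0))>0\ \Rightarrow\ z(\varepsilon)\in U',\qquad\omega(z'(0))<0\ \Rightarrow\ z(\varepsilon)\notin U'.\tag{9}$$

For the first implication, write $z(\varepsilon)=g(\varepsilon)l\hat o$ with $g(0)=e$ and $l\in L$. Then $\omega(z'(0))=\langle g'(0),\xi\rangle$, and (8) applies. For the second, note that the short geodesic from $z(\varepsilon)$ to $z(0)$ arrives with a velocity on which $\omega$ is positive. Its prolongation immediately enters $U'$. So $z(\varepsilon)\in U'$ would force $z(0)\in U'$, which is false.

Let $\gamma\colon[0,1]\to\widehat N$ be a short geodesic. Jacobi fields $J$ of $\widehat M$ along $\gamma$ are parametrized by their endpoint values. Each is the variation field of the short geodesics joining $\exp(\varepsilon J(0))$ to $\exp(\varepsilon J(1))$.

If $\omega(J)>0$ at both endpoints, these geodesics lie in $U'$ for small $\varepsilon>0$. By (9), $\omega(J)\ge0$ on $[0,1]$. Passing to limits, and considering both $J$ and $-J$, we obtain

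$$\omega(J(0))=\omega(J(1))=0\quad\Longrightarrow\quad\omega(J)\equiv0 .$$

Apply this to the $(n-1)$-dimensional space of fields with $J(0)=0$ and $\omega(J(1))=0$. Differentiating $\omega(J)$ once at zero gives $\omega(J'(0))=0$. By dimension, $J'(0)$ ranges over all of $\ker\omega$. Differentiating twice and using $J(0)=J''(0)=0$ gives $(\nabla_{\gamma'(0)}\omega)(J'(0))=0$. Thus $\nabla_{\gamma'(0)}\omega$ vanishes on $\ker\omega$. We conclude that

$$\nabla_v\omega_\xi=\theta_\xi(v)\,\omega_\xi\quad\text{for }v\in T\widehat N,\ \xi\in\Xi,\qquad\text{where }\theta_\xi=\mathrm d\log|\omega_\xi| .$$

*Step 4: the vertical distribution of $\widehat\Pi$ is parallel.* Fix $v\in T\widehat N$, and identify the conormal space at its base point with $\mathfrak l^\perp$. The numbers $\theta_\xi(v)$, for $\xi\in\Xi$, are eigenvalues of the single linear map $\xi\mapsto\nabla_v\omega_\xi$. So they take finitely many values. They depend continuously on $\xi$, and are therefore constant on each connected orbit $\operatorname{Ad}(L)\xi$.

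It follows that $\theta_\xi$ is an $L$-invariant one-form on $\widehat N$. It vanishes where $|\omega_\xi|$ is maximal, so it vanishes everywhere. Since $\Xi$ spans $\mathfrak l^\perp$, every $\omega_\xi$ with $\xi\in\mathfrak l^\perp$ is parallel along $\widehat N$.

In particular, $|\omega_\xi|$ is constant on $\widehat N$. These norms define an invariant metric on $G/L$ for which $\widehat\Pi$ is a Riemannian submersion. By equivariance, the horizontal lift $X$ of any vector field on $G/L$ is parallel along every fibre. For a vertical field $Y$ we get $\nabla_XY=[X,Y]$, which is vertical. Together with Step 1, this shows that the vertical distribution is parallel.

*Step 5: descent to $M$.* We check that every parallel distribution on the universal cover $\widetilde M$ is preserved by every deck transformation $\delta$ of $\widetilde M\to M$. The argument uses the constant displacement of $\delta$, as in Wolf (1962).

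Let $\widetilde M=M_0\times M_1\times\dots\times M_b$ be the de Rham decomposition, with $M_0$ Euclidean. A parallel distribution is the sum of a constant distribution on $M_0$ and some of the $TM_i$ with $i\ge1$. The isometry $\delta$ preserves the factor $M_0$ and permutes the others.

The lifted Killing fields of $M$ generate a connected transitive group. This group acts factor by factor and commutes with $\delta$. Hence each function $x\mapsto d_{M_j}((\delta x)_j,x_j)$ is constant. For $j=0$, this makes $\delta$ a translation on $M_0$. For $j\ge1$, it prevents $\delta$ from carrying another factor to $M_j$. So $\delta$ preserves every parallel distribution.

The vertical distribution of $\widehat\Pi$ therefore descends to a $G$-invariant parallel distribution on $M$. Thus $\operatorname{Ad}(H)$ preserves $\mathfrak l$, and $LH$ is a closed subgroup with identity component $L$.

Put $M'=G/LH$, and let $\Pi\colon M\to M'$ be the projection. The inner product on $\mathfrak g/\mathfrak l$ from Step 4 is invariant under both $L$ and $H$. So $\Pi$ is a Riemannian submersion, with connected fibres $gLo$. This proves (a).

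Since $OL=O$, we have $U=\Pi^{-1}(V)$ for $V=\Pi(U)$. A horizontal lift of a minimizing geodesic is minimizing, so $V$ is convex by Lemma 1(a). This proves (b).

*Step 6: $V$ contains no non-constant closed geodesic.* Put $o'=\Pi(o)$. Write a closed geodesic in $V$ as $t\mapsto a\,l(t)o'$, $t\in[0,1]$, where $a\in O$ and $l$ is a path in $G$ with $l(0)=e$.

Consider the set of $g\in O$ for which the closed geodesic $g\,l(\cdot)o'$ lies in $V$. This set is open and contains $a$. It is also closed in $O$. Indeed, a limiting geodesic lies in $\overline V$ and passes through $go'\in V$. Lemma 1(a), applied to overlapping short arcs, then places the whole geodesic in $V$.

Since $O$ is connected, $g\,l(t)o\in U$ for all $g\in O$ and all $t$. By continuity in $t$, we have $g\,l(t)\in O$. Thus the path $l$ lies in $L_1$, and hence in $L$. So the geodesic is constant.

Lemma 3, applied to $V\cap gV$, now proves (c). ∎

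### B.3 Proof of Theorem 3

Let $U$ again be the interior of $C$. By Theorem 1(a), $U\ne M$. If $U$ is empty, then $Z(P)$ has full volume and there is nothing to prove. Otherwise, apply Theorem 2.

**Displacement.** Suppose that $V\cap gV\neq\emptyset$ for all $g\in G$. Consider the open set

$$\mathcal X=\{(g,y)\in G\times V:gy\in V\}.$$

The projection $\mathcal X\to G$ is the restriction of a product projection to an open set, so it is a Serre microfibration. Its fibres $V\cap g^{-1}V$ are contractible. A Serre microfibration with weakly contractible fibres is a Serre fibration (Weiss 2005, Lemma 2.2), and hence a weak homotopy equivalence. Thus

$$H_{\dim G}(\mathcal X;\mathbb Z_2)\cong H_{\dim G}(G;\mathbb Z_2)\neq0 .$$

On the other hand, $(g,y)\mapsto(y,gy)$ is a fibre bundle $G\times M'\to M'\times M'$, whose fibre is the stabilizer of a point of $M'$. The space $\mathcal X$ is the part of this bundle over the contractible set $V\times V$. So $\mathcal X$ has the homology of that stabilizer, a manifold of dimension $\dim G-\dim M'<\dim G$. This is a contradiction.

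Hence $V\cap gV=\emptyset$ for some $g$. Then $U\cap gU=\emptyset$, that is, $K\cup gK=M$. This proves the first assertion and (2).

The stated product structure clearly gives equality in (2). Assume from now on that equality holds. Since $\Pi$ preserves normalized volume, $V$ has half the volume of $M'$. Put $V'=gV$ and $k=\dim M'$.

**The boundary of $V$ is totally geodesic.** The disjoint open sets $V$ and $V'$ have a dense union. By Lemma 1(b), each is the complement of the closure of the other. So $M'$ is the disjoint union of $V$, $V'$ and their common boundary $\Sigma=\overline V\cap\overline{V'}$.

Fix $x\in\Sigma$ and a point $y\ne x$ close to it. The short segment $(x,y]$ lies in whichever of the three sets contains $y$. For $V$ and $V'$ this is Lemma 1(a). For $\Sigma$ it holds because both closures contain short geodesics between their points.

In normal coordinates near $x$, the sets $V$ and $V'$ thus agree with disjoint non-empty open cones $T$ and $T'$, whose union is dense. The midpoint of $\exp_x(\varepsilon u)$ and $\exp_x(\varepsilon w)$ is $\exp_x(\varepsilon(u+w)/2+o(\varepsilon))$. Hence $\overline T$ and $\overline{T'}$ are convex cones. They have disjoint interiors and cover $T_xM'$, so they are opposite halfspaces.

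Therefore, near each of its points $x$, the set $\Sigma$ is the image of a hyperplane under $\exp_x$. So $\Sigma$ is a smooth totally geodesic hypersurface. The sets $\overline V$ and $\overline{V'}$ are compact manifolds with boundary $\Sigma$. They are contractible because their interiors are.

**The manifold $M'$ is a round sphere.** Simply connected homogeneous spaces with a totally geodesic hypersurface were described by Nikolayevsky (2015). In our situation there is a short direct argument.

If $k=1$, then $M'$ is a circle. Let $k\ge2$. By Lefschetz duality, the boundary of a compact contractible $k$-manifold is connected. Van Kampen's theorem then shows that $M'$ is simply connected. It remains to show that its curvature is constant. For $k=2$ this follows from homogeneity.

Let $k\ge3$, and let $u$ be a unit tangent vector of $M'$. The orbit $Gu$ is a fibre bundle over $M'$, so it has a continuous section $X$ over the contractible set $\overline V$. Suppose that $X$ differs from the inner unit normal at every point of $\Sigma$. Linear interpolation with the outer normal in a thin collar then gives a nowhere vanishing field on $\overline V$ that points outwards. This contradicts the Poincaré–Hopf theorem, since $\chi(\overline V)=1$.

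So every $u$ is normal to some translate of $\Sigma$. The Codazzi equation gives $\langle R(w,y)y,u\rangle=0$ for all orthonormal triples $u,w,y$. Thus each Jacobi operator $R(\cdot,y)y$ is scalar on $y^\perp$. The sectional curvature is therefore independent of the plane at each point, and constant by homogeneity. Being compact and simply connected, $M'$ is a round sphere $S$.

For every $k\ge1$, Lemma 2 shows that $V$ misses an open hemisphere of $S$. It has half the volume and is the interior of its closure. So it is the opposite open hemisphere.

**The manifold $M$ is a product.** The vertical and horizontal distributions of $\Pi$ are both parallel. Horizontal transport is therefore an isometry between fibres, and depends only on the homotopy class of the path. Let $N$ be a fibre. For $k\ge2$ the base is simply connected, so $M=S\times N$ and $U=V\times N$.

For $k=1$, let $2\ell$ be the length of $S$. Then $M$ is the quotient of $\mathbb R\times N$ by $(t,y)\mapsto(t+2\ell,\psi(y))$, where $\psi$ is an isometry of $N$. The set $U$ is the image of $(0,\ell)\times N$.

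The points $(\varepsilon,y)$ and $(\ell-\varepsilon,\psi(y))$ of $U$ are at distance at most $\ell+2\varepsilon$, because the second is identified with $(-\ell-\varepsilon,y)$. A minimizing geodesic between them stays in $U$. Therefore

$$(\ell-2\varepsilon)^2+d_N(y,\psi(y))^2\le(\ell+2\varepsilon)^2 .$$

Letting $\varepsilon\downarrow0$ gives $\psi(y)=y$. Again $M=S\times N$ and $U=V\times N$. ∎

### B.4 Proof of Corollary 4

Suppose that no such $\beta$ exists. By Theorem 3, there are open convex sets $U_j\ne M$ with $\operatorname{vol}(U_j)\to\operatorname{vol}(M)/2$. By Lemma 2, each misses a ball $B(p_j,\kappa)$. Pass to a subsequence along which $p_j\to p$ and $\overline{U_j}$ converges to a compact set $A$ in the Hausdorff distance.

The set $A$ misses $B(p,\kappa)$. Every neighborhood of $A$ contains $U_j$ for large $j$, so $\operatorname{vol}(A)\ge\operatorname{vol}(M)/2$. Any two points of $A$ are joined within $A$ by a limit of minimizing geodesics in the sets $U_j$. Thus $A$ is convex.

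The indicator function of $A$ satisfies (Q), and its plateau has volume at most $\operatorname{vol}(M)/2$. Theorem 3 gives $M=S\times N$, a contradiction. The bound on $Z(P_1)\cap Z(P_2)$ follows by inclusion and exclusion. ∎
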